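\documentclass[12pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\1}{\mathbf 1}
\newcommand{\0}{\mathbf 0}
\newcommand{\per}{\operatorname{per}}
\newcommand{\nn}{\noindent}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Gluing of planar networks for multiresolution and dynamic restoration of images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimum cuts in networks with integer capacities whose usual nodes form a planar graph. Every node may be joined to the source or to the sink. For a connected piece with connected complement, one permutation and one integer encode the optimal energy under all frontier conditions. We prove that such summaries can be glued into the exact summary of a larger piece in $O(k\log k)$ operations. Here $k$ is the total length and capacity of the boundaries, and the interiors may have any size.

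We apply this to the Ising model of a square binary image with $n$ pixels, four neighbours, integer data terms and bounded integer couplings. After $O(n)$ preprocessing, an edit of $\ell$ pixels forming $c$ connected sets is processed in $O(\ell\log^2n+\sqrt{cn}\log n)$ operations in the worst case. The MAP labels of any such set are read at the same cost. Under $T$ online changes of data terms, all in one direction, the whole MAP estimate is maintained in $O(n\log^2n+T)$ operations. The minimum energy is found in one pass with $O(\sqrt n)$ words of memory. Grayscale models with strictly convex data terms and convex priors of bounded second differences, all integer valued, reduce locally to a single binary problem.
\end{abstract}

\section{Introduction}

We present an exact multiresolution algorithm for the minimum cut in which the cost of joining subnetworks is nearly linear in the size of their boundaries. The problem is posed in terms of the Bayesian restoration of images, but the main theorem holds for every network with integer capacities whose usual nodes form a planar graph.

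Greig, Porteous and Seheult \cite{GPS} showed that the maximum a posteriori (MAP) estimate of a binary image under the Ising prior is a minimum cut. To treat large images, Zalesky \cite{Z} divided the network into subnetworks and solved each under the two extreme frontier conditions. He fixed the nodes on which the two solutions agree and passed the others to the next level. This is exact, but it may fix nothing, and then the next level inherits the whole area. Such a scheme needs a reduction that always succeeds, together with a fast way of joining reduced subnetworks. Theorem~\ref{t:glue} supplies both: pieces of total boundary size $k$ are glued in $O(k\log k)$ operations.

For arbitrary capacities the planar problem is solved from scratch in $O(n\log^3n)$ operations \cite{BKMNW}, or slightly faster \cite{GK}. These methods describe a piece by a table of about $k^2$ distances. For one source, one sink and unit capacities there is a linear algorithm \cite{EK}. General networks admit almost linear algorithms \cite{CKL}, and a near-linear one has been announced \cite{NL}.

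An algorithm that never looks inside a piece can also update a solution much faster than recomputing it. Kohli and Torr \cite{KT} update graph cuts by reusing the flow, without a sublinear bound. The dynamic planar algorithms of \cite{INSW,K,FGMPP} concern cuts between two vertices of a planar graph, whereas our source and sink may be adjacent to every pixel. For $O(n)$ monotone online changes, the classical total bounds on a lattice are $O(n^2\log n)$ \cite{GGT} and, in the special case of bipartite matching, $O(n^{3/2})$ \cite{BLSZ}. For the four-neighbour lattice with integer data and bounded integer couplings we obtain $O(n\log^2n)$. On the same lattice, an arbitrary edit of a connected set of at least $\sqrt n$ pixels costs $O(\log^2n)$ operations per edited pixel.

The permutations that we use are Postnikov's decorated permutations, and the sets they encode are positroids \cite{P,ARW}. The closest algorithm is Tiskin's product of unit-Monge matrices \cite{T}. It joins two acyclic grids, in which a path crosses the common side once, and it underlies the dynamic string alignment of \cite{CKM}. Abboud, Gawrychowski, Mozes and Weimann \cite{AGMW} compressed planar distances by unit-Monge matrices, and they note that they could not exploit Tiskin's product in planar graphs. In our problem a contour may cross the common side any number of times, and the flow that one piece offers may not be acceptable to the other. We keep Tiskin's merging step and place it in a different recursion, which closes the common side like a zipper, one half after the other.

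The gluing algorithm is described in Section~\ref{s:alg}. Section~\ref{s:models} reduces grayscale models to binary ones. The applications are in Section~\ref{s:appl}, where we also show that no short summaries exist for eight neighbours. All algorithms are deterministic. An operation acts on machine words, each able to hold an index, an input number or a value of the energy.

\section{Multiresolution gluing algorithm}\label{s:alg}

\subsection{Preliminaries and Notations}

Let $S$ be the set of usual nodes of a network, that is, all nodes except the source and the sink. Let $\be_{i,j}\ge0$ be the integer capacity of the arc $(i,j)$. Let the integer $h_i$ be the capacity from $i$ to the sink minus the capacity from the source to $i$. The minimum cuts are the minimizers of
\begin{equation}\label{e:U}
U(\bx)=\sum_{i\in S}h_ix_i+\sum_{i,j\in S}\be_{i,j}\,x_i(1-x_j),\qquad \bx\in\{0,1\}^S .
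\end{equation}
This function is submodular, so it has a least minimizer. We suppose the following condition.

\medskip
\nn(P)\quad\parbox[t]{12cm}{A 2-connected plane graph $G$ on $S$ is given, and $\be_{i,j}>0$ only if $ij$ is an edge of $G$.}
\medskip

\nn Any planar graph on three or more nodes can be made 2-connected by edges of zero capacity.

Replace each arc $(i,j)$ by $\be_{i,j}$ undirected \emph{links}, drawn beside the edge $ij$. A link has two \emph{slots}, one at each end, and $\deg i$ is the number of slots at $i$. Since $x_i(1-x_j)=\max(x_i,x_j)-x_j$,
\[
U(\bx)=\sum_{\text{links }ij}\max(x_i,x_j)-\sum_jw_jx_j,\qquad w_j=\sum_i\be_{i,j}-h_j .
\]
Let $X\subset S$. A link with both ends in $X$ is \emph{inner}. If a link has just one end in $X$, its slot $a$ at that end $i(a)$ is a \emph{port} of $X$. For a $0,1$-vector $\bz$ indexed by the ports put
\[
\Phi_X(\bz)=\min_{\bx\in\{0,1\}^X}\Big\{\sum_{\text{inner }ij}\max(x_i,x_j)+\sum_{\text{ports }a}\max(x_{i(a)},z_a)-\sum_{i\in X}w_ix_i\Big\}.
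\]
If $z_a$ is the label at the other end of the link, this is the minimum of all terms of $U$ that involve $X$. Thus $\Phi_X$ gives the optimal energy of the subnetwork under every frontier condition.

A nonempty set $X$ is a \emph{block} if it is connected in $G$ and $S\setminus X$ is connected or empty. The edges leaving a block form a cycle of the dual graph, which orders its ports cyclically. The size of its boundary is
\[
\per X=\sum_{\substack{ij\text{ an edge of }G\\ i\in X,\ j\notin X}}(1+\be_{i,j}+\be_{j,i}).
\]

\subsection{Properties of Minimum Cuts}

Write $w^+=\max(w,0)$. In a \emph{placement} on $X$ every node $i\in X$ puts $\min(w_i^+,\deg i)$ tokens into distinct slots at $i$. We regard a placement as a $0,1$-word indexed by the slots.

Given a nonempty set of words, to \emph{close} a pair of positions $a,a'$ means the following. Put $\sigma=1$ if some word $\omega$ has $\omega_a+\omega_{a'}=1$. Otherwise let $\sigma$ be the least value of this sum that occurs. Then discard the words whose sum differs from $\sigma$.

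Start with all placements on $X$ and close the inner links one by one, in any order. Let $\Omega_X$ be the set of restrictions of the surviving placements to the ports. All its words have the same number $r_X$ of ones. Let $\kappa_X$ be the number of inner links with $\sigma\ge1$, minus $\sum_{i\in X}w_i^+$. The usual argument with augmenting paths shows that these greedy choices lose nothing.

\begin{thm}\label{t:sem}
For every $X$ and $\bz$,
\[
\Phi_X(\bz)=\kappa_X+\max_{\omega\in\Omega_X}\sum_a\max(\omega_a,z_a).
\]
\end{thm}

\begin{proof}
Call the inner links and the ports with $z_a=0$ \emph{targets}. Let $\tau(Y)$ be the number of targets touching $Y\subset X$. Add $\sum_{i\in X}w_i^+-\sum_az_a$ to both sides. The claim becomes that the largest number of targets occupied by a surviving placement equals
\begin{equation}\label{e:minmax}
\min_{Y\subset X}\Big\{\tau(Y)-\sum_{i\in Y}w_i+\sum_{i\in X}w_i^+\Big\}.
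\end{equation}
Any placement occupies at most $\tau(Y)+\sum_{i\in X\setminus Y}w_i^+$ targets, which gives one inequality.

Now take a best surviving placement. Call a token \emph{spare} if it lies on an inner link with two tokens or on a port with $z_a=1$. Let $Y$ be the least set that contains the owners of spare tokens and the nodes with $w_i>\deg i$, and that contains $j$ whenever $i\in Y$ and some inner link $ij$ holds only the token of $j$.

Suppose that an empty target touches $Y$. Take a shortest chain of nodes which, by the above rule, brings into $Y$ a node touching this target. The chain starts at the owner of a spare token, because a node with $w_i>\deg i$ has no empty slot. The first node moves its spare token to the first link of the chain. Each next node moves its token from the preceding link to the following one, and the last node moves its token to the empty target. The sum on an inner link changes only if it is the link that lost the spare token or the target that was filled, and it then becomes $1$. If there is such a link, the closing rule was violated at the earliest closed of them. Otherwise the new placement survives and occupies more targets. Both cases are impossible.

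So all targets touching $Y$ are occupied. A node $i\notin Y$ has $w_i^+$ tokens, and each lies alone on a target not touching $Y$. Every $i\in Y$ has $w_i>0$. Hence the number of occupied targets equals the expression in (\ref{e:minmax}) for this $Y$.
\end{proof}

\begin{cor}\label{c:mono}
(i) $\kappa_X$ and $\Omega_X$ do not depend on the order of closing.

\nn(ii) If some $w_i$ are increased, then $r_X$ does not decrease. If $r_X$ stays the same, so does $\Omega_X$.
\end{cor}

\begin{proof}
Let $X$ have $k$ ports. Then $\kappa_X=\Phi_X(\1)-k$ and $r_X=k+\Phi_X(\0)-\Phi_X(\1)$. A word $\omega$ with $r_X$ ones lies in $\Omega_X$ if and only if $\Phi_X(\1-\omega)=\Phi_X(\1)$. This proves (i). It also shows that adding a constant to $\Phi_X$ does not change $\Omega_X$.

Let $\Phi'_X$ correspond to the increased weights, and let $\bz\le\bz'$. Take optimal labelings for $\Phi'_X(\bz)$ and $\Phi_X(\bz')$. Their coordinatewise maximum and minimum show, by submodularity, that
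\[
\Phi'_X(\bz')+\Phi_X(\bz)\le\Phi'_X(\bz)+\Phi_X(\bz').
\]
So $\Phi'_X-\Phi_X$ is nonincreasing. Its values at $\0$ and $\1$ differ by the increment of $r_X$. The increment is therefore nonnegative, and if it is zero, $\Phi'_X-\Phi_X$ is constant.
\end{proof}

\subsection{Properties of Diagrams}

A \emph{diagram} on the positions $1,\ldots,k$ is a permutation $\pi$ whose fixed points are marked as forward or backward. It is drawn as $k$ arrows from the \emph{tail} $a$ to the \emph{head} $\pi(a)$. An arrow is \emph{forward} if $a<\pi(a)$ and \emph{backward} if $a>\pi(a)$. For a fixed point the mark decides.

For $0\le i\le j\le k$ let $P(i,j)$ and $M(i,j)$ be the numbers of forward and backward arrows with both ends in $(i,j]$. Let $\Omega(\pi)$ be the set of $0,1$-words that have at least $P(i,j)$ zeros and at least $M(i,j)$ ones in every interval $(i,j]$. All of them have exactly $M(0,k)$ ones. We call $0,\ldots,k$ the \emph{gaps} and put
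\[
d_\pi(i,j)=j-i-P(i,j),\qquad d_\pi(j,i)=-M(i,j)\qquad(i\le j).
\]
The words of $\Omega(\pi)$ are the increments $\omega_a=q_a-q_{a-1}$ of the integer solutions of
\begin{equation}\label{e:diff}
q_j-q_i\le d_\pi(i,j),\qquad 0\le i,j\le k .
\end{equation}
The following facts belong to the theory of positroids \cite{P,ARW}. We prove them in the form that we need.

\begin{prop}\label{p:diag}
(i) $d_\pi$ satisfies the triangle inequality. Every integer solution of (\ref{e:diff}) on a nonempty subset of the gaps extends to all gaps, and $d_\pi(i,j)$ is the maximum of $q_j-q_i$ over the solutions. In particular, $\Omega(\pi)$ determines $\pi$.

\nn(ii) A cyclic rotation of the positions of $\pi$, with the marks kept, rotates the words of $\Omega(\pi)$.

\nn(iii) If two diagrams are written side by side, the resulting set of words is the product of their sets.

\nn(iv) The set of all words with $r$ ones is given by $\pi(a)\equiv a+r\pmod k$, with forward marks if $r=0$ and backward marks if $r=k$.
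\end{prop}

\begin{proof}
Reversing all arrows and marks interchanges $P$ with $M$ and zeros with ones. We use this symmetry twice.

(i) For $i\le j\le l$ the six triangle inequalities are
\begin{gather*}
P(i,j)+P(j,l)\le P(i,l),\\
P(i,l)-P(i,j)+M(j,l)\le l-j,\qquad P(i,l)-P(j,l)+M(i,j)\le j-i
\end{gather*}
and their symmetric versions. The first is clear. The arrows counted in the second have distinct heads in $(j,l]$, and those in the third have distinct tails in $(i,j]$. A partial solution extends by $q_j=\min_s\{q_s+d_\pi(s,j)\}$. The maximum of $q_j-q_i$ is attained at $q=d_\pi(i,\cdot)$. The counts $P$ and $M$ determine the arrows.

(ii) It is enough to show that rotated words satisfy the new constraints, since a rotation is undone by another. Split the positions into consecutive intervals $A,I,Z$, possibly empty. The only new intervals consist of some $Z$ followed by $A$. Let $n_{AZ}$ be the number of arrows from $A$ to $Z$, and so on. We have $|I|-P(I)=M(I)+n_{IA}+n_{IZ}$. So the number of ones in $Z\cup A$ is at least
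\[
M(0,k)-|I|+P(I)=M(A)+M(Z)+n_{ZA}+n_{ZI}-n_{IZ}.
\]
As many arrows enter $Z$ as leave it, so this equals $M(A)+M(Z)+n_{AZ}$. That is the number of backward arrows in the new interval. The bound for zeros is symmetric.

(iii) No arrow joins the two parts, so the constraints on an interval are sums of those on its two pieces.

(iv) Here $P(I)=(|I|-r)^+$ and $M(I)=(|I|-k+r)^+$. These constraints hold exactly for the words with $r$ ones.
\end{proof}

A \emph{summary} of a block $X$ is the integer $\kappa_X$ together with a diagram $\pi$ on its cyclically ordered ports such that $\Omega(\pi)=\Omega_X$. A single node has a summary by (iv). Theorem~\ref{t:glue} will show that every block has one.

\subsection{The Folding Algorithm}

Let $\pi$ be a diagram on $p+2m$ positions, $m\ge1$. The first $p$ positions are \emph{outer}, and the last $2m$ form the \emph{seam}. To \emph{fold} $\Omega(\pi)$ means to close the pairs
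\[
(p+m+1-l,\ p+m+l),\qquad l=1,\ldots,m,
\]
in this order, and then to erase the seam from the words. The algorithm returns the chosen sums $\sigma_1,\ldots,\sigma_m$ and a diagram $\pi^*$ on the outer positions.

Call an arrow \emph{outer} if both its ends are outer. The main idea is to put the outer arrows aside during the folding. What remains has only $O(m)$ positions, however large $p$ is.

\medskip
\nn{\bf Step 1} (Extraction of the core).
Let $a_1<\dots<a_t$ be the outer tails of the arrows entering the seam. Let $b_1<\dots<b_t$ be the outer heads of the arrows leaving it. Their numbers are equal, and $t\le2m$. Delete the outer arrows. Move the tail $a_u$ and the head $b_u$ to position $u$, for $u=1,\ldots,t$, and put the seam directly after position $t$. This gives a diagram $\gamma$ on at most $4m$ positions.

\medskip
\nn{\bf Step 2} (Folding of the core).
If $m=1$, fold $\Omega(\gamma)$ by enumeration. The result is a nonempty set of words of length $t\le2$ with equally many ones. It is a single word or $\{01,10\}$, so it has a diagram $\gamma^*$.

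If $m>1$, rotate $\gamma$ so that the $\lfloor m/2\rfloor$ innermost pairs come last, and fold them recursively. Then rotate the result so that the remaining pairs come last, and fold them recursively. Call the result $\gamma^*$. In both cases return the sums chosen for $\gamma$.

\medskip
\nn{\bf Step 3} (Return of the outer arrows).
Code a forward arrow as the point (tail, head) and a backward arrow as the point (head, tail). Do the following separately for the two kinds.

The \emph{old} points are those of the outer arrows of $\pi$. Each arrow $u\to v$ of $\gamma^*$ gives a \emph{new} point, namely $(a_u,b_v)$ if it is forward and $(b_v,a_u)$ if it is backward. For $0\le i,j\le p$ define
\begin{align*}
\nu(i,j)&=\#\{\text{new }(a,b):\ a>i,\ b\le j\},\\
\mu(i,j)&=\#\{\text{old }(a,b):\ a\le i,\ b>j\},\qquad\qquad \delta=\nu-\mu .
\end{align*}
The arrows of $\pi^*$ of this kind are coded by
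\begin{itemize}
\item the old points with $\delta(a-1,b)\le0$;
\item the new points with $\delta(a,b-1)\ge0$;
\item all points with $\delta(a-1,b)=1$ and $\delta(a,b-1)=-1$.
\end{itemize}
This rule is the merging step of Tiskin \cite{T}.

\begin{thm}\label{t:fold}
The algorithm returns the correct sums, $\pi^*$ is a diagram, and $\Omega(\pi^*)$ is the result of folding $\Omega(\pi)$. It uses $O(p+m\log2m)$ operations and $O(p+m)$ words of memory.
\end{thm}

\begin{proof}
We use induction on $m$. By the induction hypothesis and Proposition~\ref{p:diag}(ii), Step 2 folds $\gamma$ correctly. Write $d=d_\pi$. For each kind of arrows put
\[
H(i,j)=\#\{\text{old }(a,b):\ a>i,\ b\le j\}+\delta(i,j)^+,\qquad 0\le i,j\le p .
\]
The superscripts $f$ and $b$ will indicate the kind.

\smallskip
\nn\emph{Comparison of $\pi$ with its core.}
For $0\le i\le p$ let $u(i)$ be the number of the $a_u\le i$, and $v(i)$ the number of the $b_v\le i$. Let $\alpha(i)$ and $\alpha'(i)$ be the numbers of outer backward arrows with tail $>i$ and with head $>i$, respectively. Counting the tails in $(i,p]$ and the heads in $(j,p]$ gives
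\begin{equation}\label{e:count}
\begin{aligned}
p-i&=\alpha(i)+t-u(i)+\#\{\text{outer forward arrows with tail}>i\},\\
p-j&=\alpha'(j)+t-v(j)+\#\{\text{outer forward arrows with head}>j\}.
\end{aligned}
\end{equation}
Identify the seam gaps $p,\ldots,p+2m$ of $\pi$ with the gaps $t,\ldots,t+2m$ of $\gamma$. For seam gaps $s,s'$ and for $i,j\le p$, the definition of $d$ and the first line of (\ref{e:count}) give
\begin{equation}\label{e:offset}
\begin{gathered}
d(s,s')=d_\gamma(s,s'),\\
d(i,s)=\alpha(i)+d_\gamma(u(i),s),\qquad d(s,j)=d_\gamma(s,v(j))-\alpha'(j).
\end{gathered}
\end{equation}
By the first equality and Proposition~\ref{p:diag}(i), $\Omega(\pi)$ and $\Omega(\gamma)$ have the same restrictions to the seam. So the same sums $\sigma_l$ are chosen for both.

\smallskip
\nn\emph{An identity.}
For $\rho=\gamma$ or $\rho=\gamma^*$ and $0\le i,j\le p$ put
\[
D_\rho(i,j)=\alpha(i)+d_\rho(u(i),v(j))-\alpha'(j).
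\]
Let $i\le j$, and evaluate $\mu$ and $\nu$ at $(i,j)$. Subtracting the two lines of (\ref{e:count}), and counting the backward arrows directly, we get
\[
\alpha(i)-\alpha'(j)+v(j)-u(i)=d(i,j)+\mu^f,\qquad \alpha(j)-\alpha'(i)=d(j,i)+\mu^b .
\]
If $u(i)\le v(j)$, then $d_{\gamma^*}(u(i),v(j))=v(j)-u(i)-\nu^f$. Otherwise $\nu^f=0$ and this distance is at least $v(j)-u(i)$. If $v(i)\le u(j)$, then $d_{\gamma^*}(u(j),v(i))=-\nu^b$. Otherwise $\nu^b=0$ and this distance is at least $0$. Therefore
\begin{equation}\label{e:H}
\begin{aligned}
\min\{d(i,j),D_{\gamma^*}(i,j)\}&=j-i-H^f(i,j),\\
\min\{d(j,i),D_{\gamma^*}(j,i)\}&=-H^b(i,j).
\end{aligned}
\end{equation}
The diagram $\gamma$ has no arrow within its first $t$ positions. So the same calculation for $\gamma$, with $\nu=0$, gives $D_\gamma\ge d$ on all pairs of gaps $0,\ldots,p$.

\smallskip
\nn\emph{The folded set.}
The surviving words are described by (\ref{e:diff}) together with the equations
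\[
q_{p+m+l}-q_{p+m-l}=\sigma_1+\dots+\sigma_l,\qquad l=1,\ldots,m .
\]
This is a consistent system of difference constraints. Let $d^*$ be the shortest path distance in its constraint graph. By the extension formula of Proposition~\ref{p:diag}(i), the folded set is given by $q_j-q_i\le d^*(i,j)$ for $i,j\le p$.

Let $e$ be the shortest path distance in the part of this graph on the seam gaps. The added equations involve only seam gaps, and $d$ satisfies the triangle inequality. Hence
\[
d^*(i,j)=\min\Big\{d(i,j),\ \min_{s,s'}\big[d(i,s)+e(s,s')+d(s',j)\big]\Big\}.
\]
The same formula, with the same $e$, expresses $d_{\gamma^*}$ through $d_\gamma$, because both of its sides are the maximum of a difference of $q$ over the folded set of $\gamma$. Now (\ref{e:offset}) and $D_\gamma\ge d$ give $d^*=\min\{d,D_{\gamma^*}\}$. So $d^*$ is given by the right sides of (\ref{e:H}). It remains to show that $H^f$ and $H^b$ count the arrows of a diagram, and that this diagram is $\pi^*$.

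\smallskip
\nn\emph{The arrows.}
Fix a kind. The old and new points together have distinct first coordinates and distinct second coordinates. So $\delta$ is nonincreasing in $i$, nondecreasing in $j$, and changes by at most $1$ at each step. Put
\[
\square H(a,b)=H(a-1,b)-H(a,b)-H(a-1,b-1)+H(a,b-1).
\]
Then $\square\delta$ is the indicator of the new points minus that of the old points. Among the four corners, $\delta$ is largest at $(a-1,b)$ and smallest at $(a,b-1)$. There are three cases.
\begin{itemize}
\item If $\delta(a-1,b)\le0$, then $\square H(a,b)$ is the indicator of an old point.
\item If $\delta(a,b-1)\ge0$, then $\square H(a,b)$ is the indicator of a new point.
\item Otherwise the four values of $\delta$ are $1,0,0,-1$. Then $\square\delta=0$, the point is neither old nor new, and $\square H(a,b)=1$.
\end{itemize}
Thus $\square H$ is the indicator of the set produced in Step 3.

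Since $d^*(i,i)=0$, we have $H(i,i)=0$. As $H$ is nonnegative and nonincreasing in $i$, it vanishes for $i\ge j$. Consequently $H(i,j)$ counts the produced points with $a>i$, $b\le j$, and all produced points have $a\le b$. Further, $\mu(i,p)=0$, so $H(i,p)$ counts all old and new points with $a>i$. The produced points therefore have the same first coordinates as the old and new ones, each taken once. The same holds for second coordinates, because $\mu(0,j)=0$. Taking both kinds together, every outer position is a tail once and a head once. So $\pi^*$ is a diagram, and $d_{\pi^*}=d^*$.

\smallskip
\nn\emph{The cost.}
For $\epsilon=0,1$ let $j_\epsilon(i)$ be the least $j$ with $\delta(i,j)\ge\epsilon$, or $p+1$ if there is none. It is nondecreasing in $i$. A step in $i$ or $j$ updates $\delta$ in constant time, so two monotone walks compute $j_0$ and $j_1$ in $O(p)$ operations. They decide all tests of Step 3, and a point of the third sort must have $b=j_1(a-1)$. The work outside the recursive calls is thus $O(p+m)$. Each of the two calls has at most $4m$ positions, and they have $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ pairs. Both bounds follow.
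\end{proof}

\subsection{The number of operations for gluing}

\begin{thm}\label{t:glue}
Let a network with integer capacities satisfy (P).

\nn(i) Let a block $X$ be the disjoint union of blocks $X_1,\ldots,X_g$, $g\ge2$, and put $k=\sum_l\per X_l$. Given the summaries of the $X_l$ and the way their boundary edges are matched, the summary of $X$ is computed in $O(k\log k)$ operations and $O(k)$ words of memory. For $X=S$ the result is $\kappa_S=\min U$.

\nn(ii) Given the summary of a block $X$ with $k\ge2$ ports, any value $\Phi_X(\bz)$ is computed in $O(k\log k)$ operations.
\end{thm}

\begin{proof}
(i) By Corollary~\ref{c:mono}(i) we may suppose that the inner links of the $X_l$ were closed first. It remains to close, in the product of the sets $\Omega_{X_l}$, the links between different $X_l$.

Regard each $X_l$ as contracted to a vertex. Choose a spanning tree on these vertices that consists of edges of $G$, and contract it, keeping all links. Each contraction splices one cyclic order of ports into another. By Proposition~\ref{p:diag}(ii),(iii), the union of the given diagrams, read in the final cyclic order, describes the product. One walk around the tree produces this diagram in $O(k)$ operations. Number its positions $1,\ldots,m$, beginning with a port of $X$ if there is one.

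The links to be closed are now loops at one vertex, so they form noncrossing pairs of positions. The connected set $S\setminus X$ lies on one side of each loop. Hence no pair encloses a port of $X$.

We turn these pairs into a single seam. Let $f_1<\dots<f_r$ be the ports of $X$. Append a mirror position $\bar a=2m+1-a$ for every $a\le m$, and then the positions $2m+1,\ldots,2m+r$. On the appended positions take the transpositions $(\bar a,\bar a')$ for the pairs $a<a'$, and $(\bar f_j,2m+j)$ for $j\le r$. They do not cross. So, by Proposition~\ref{p:diag}(ii)--(iv), the only constraint they impose is that each holds a single one.

Rotate the positions $1,\ldots,2m$ to the end and fold them. This closes $(a,\bar a)$ for $a=m,m-1,\ldots,1$. When a port $f_j$ or the larger member $a'$ of a pair is reached, its mirror is still free. So $\sigma=1$ is chosen, and the effect is to copy its value to position $2m+j$ or $\bar a$. The later closing of $(a,\bar a)$ is then exactly the closing of the link $(a,a')$. Hence the folded set is $\Omega_X$. The number $\kappa_X$ is $\sum_l\kappa_{X_l}$ plus the number of these links with $\sigma\ge1$. Theorem~\ref{t:fold} gives the cost, and Theorem~\ref{t:sem} gives the last statement.

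(ii) Attach to each port $a$ a new node with one slot and weight $w=z_a$. The network formed by $X$ and these nodes has no ports, and its minimum energy is $\Phi_X(\bz)-\sum_az_a$. Append the one-point diagrams of the new nodes in reverse order. One folding closes all remaining links, and Theorem~\ref{t:sem} gives this minimum.
\end{proof}

\section{Integer minimization in the Ising models of grayscale images}\label{s:models}

From now on $S$ is the $N\times N$ lattice, $n=N^2$, and only the four nearest neighbours interact. The observed image $\by$ and its estimate $\bx$ lie in $\{0,\ldots,L-1\}^S$. The two models of \cite{Z} have the energies
\begin{align*}
U_1(\bx)&=\la\sum_i|y_i-x_i|+\sum_{i,j}\be_{i,j}|x_i-x_j|,\\
U_2(\bx)&=\sum_i\la_i(y_i-x_i)^2+\sum_{i,j}\be_{i,j}(x_i-x_j)^2 .
\end{align*}
We suppose that $\la,\la_i$ are positive integers and that the $\be_{i,j}$ are bounded nonnegative integers. For $L=2$ both energies have the form (\ref{e:U}) up to a constant.

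\subsection{Reduction of $U_1(\bx)$}

As shown in \cite{Z}, $U_1$ is the sum of $L-1$ binary energies, one for each layer $y_i(l)=\1_{(y_i\ge l)}$. The layers decrease in $l$. By submodularity so do their least minimizers, and the sum of these minimizers minimizes $U_1$. Thus $U_1$ amounts to $L-1$ separate problems (\ref{e:U}) on the lattice.

\subsection{Reduction of $U_2(\bx)$}

In the network built for $U_2$ in \cite{Z} the layers interact, and (P) fails. We show that one layer is enough, provided that it is chosen separately at each pixel. More generally, let
\begin{equation}\label{e:E}
E(\bx)=\sum_ig_i(x_i)+\sum_{\text{edges }ij}g_{ij}(x_i-x_j).
\end{equation}
Here all functions are integer valued and can be evaluated in constant time. The second differences of each $g_i$ are at least $1$, and those of each $g_{ij}$ lie in $[0,B]$ for a constant $B\ge1$. This covers $U_2$, and also total variation with a quadratic data term.

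Let $R$ be the least positive integer with $(1+1/B)^R>(2R+1)^2L$, so that $R=O(\log L)$. For a pixel $o$ let $Q_\rho$ be the set of pixels within distance $\rho$ of $o$ in the maximum norm. Let $\bx^-$ be the least minimizer of $E$ among the images equal to $0$ outside $Q_R$. Put $\xi_o=\min(x^-_o,L-2)$.

\begin{thm}\label{t:two}
Every minimizer $\bx^*$ of $E$ satisfies $x_o^*\in\{\xi_o,\xi_o+1\}$ at every pixel $o$. On these images $E$ has the form (\ref{e:U}) up to a constant, on the same lattice and with integer capacities at most $B$. Each $\xi_o$ is computed from the terms of $E$ within distance $R+1$ of $o$ in $(\log 2L)^{O(1)}$ operations.
\end{thm}

\begin{proof}
Let $\bx^+$ be the greatest minimizer among the images equal to $L-1$ outside $Q_R$. The function $E$ is submodular, so
\[
E(\bx^*\wedge\bx^-)\le E(\bx^-)+E(\bx^*)-E(\bx^*\vee\bx^-)\le E(\bx^-).
\]
Hence $\bx^-\le\bx^*$, and similarly $\bx^*\le\bx^+$. Put $\Delta=\bx^+-\bx^-$. We must show that $\Delta_o\le1$.

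Put $m_\rho=\sum_{i\in Q_\rho}(\Delta_i-1)^+$. For $\rho<R$ let $A=\{i\in Q_\rho:\Delta_i\ge2\}$. By optimality,
\[
0\le E(\bx^+-\1_A)-E(\bx^+)+E(\bx^-+\1_A)-E(\bx^-).
\]
Write $g'(t)=g(t+1)-g(t)$. A pixel $i\in A$ contributes
\[
g_i'(x_i^-)-g_i'(x_i^+-1)\le-(\Delta_i-1)
\]
to the right side. In the same way an edge from $i\in A$ to $j\notin A$ contributes at most $B(1-\Delta_i+\Delta_j)^+\le B(\Delta_j-1)^+$. This bound is zero for $j\in Q_\rho\setminus A$, and a pixel of $Q_{\rho+1}\setminus Q_\rho$ has at most one neighbour in $Q_\rho$. The other terms do not change. Therefore $m_\rho\le B(m_{\rho+1}-m_\rho)$, and
\[
(1+1/B)^Rm_0\le m_R\le(2R+1)^2L .
\]
So the integer $m_0$ is zero, that is, $\Delta_o\le1$.

Now let $x_i=\xi_i+s_i$ with $s_i\in\{0,1\}$, and put $t=\xi_i-\xi_j$. Then
\[
g_{ij}(t+s_i-s_j)=g_{ij}(t)+g'_{ij}(t-1)(s_i-s_j)+\big(g'_{ij}(t)-g'_{ij}(t-1)\big)s_i(1-s_j),
\]
which proves the second statement.

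A sum of convex functions of integer variables and of their differences is minimized in time polynomial in the size of the graph and the logarithm of the range \cite{AHO}. Applying this to $L|Q_R|\,E(\bx)+\sum_{i\in Q_R}x_i$ on the window $Q_R$ gives $\bx^-$.
\end{proof}

\section{Applications}\label{s:appl}

Surround the image by pixels with zero data terms and zero couplings, so that $N$ is a power of two. This changes $n$ by a bounded factor. Then every rectangle of the original image is a block. So is every dyadic square, and so is its complement if nonempty. The \emph{pyramid} is the collection of summaries of all dyadic squares.

\begin{thm}\label{t:appl}
Let $U$ be an energy (\ref{e:U}) on the $N\times N$ four-neighbour lattice, with integers $h_i$ and with integers $\be_{i,j}$ between $0$ and a fixed constant. The pyramid, the minimum of $U$ and the least minimizer are computed in $O(n)$ operations. Moreover, the following holds.

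\smallskip
\nn(i) \emph{Editing.} Let $D$ consist of $\ell$ pixels that form $c$ connected sets. Change the $h_i$ and $\be_{i,j}$ with $i,j\in D$ in any admissible way. The pyramid and the minimum of $U$ are updated in
\[
O\big(\ell\log^2n+\sqrt{cn}\,\log n\big)
\]
operations in the worst case. The labels of the least minimizer on any such set $D$ are read from the pyramid within the same bound.

\smallskip
\nn(ii) \emph{Windows.} Given the pyramid, the optimal energy of any rectangle of the original image with perimeter $k$, under any frontier condition, is computed in $O(k\log^2k)$ operations.

\smallskip
\nn(iii) \emph{Monotone online changes.} Let $T$ updates arrive one at a time, each decreasing one $h_i$ by an arbitrary positive integer. The minimum of $U$ and all labels of the least minimizer are maintained explicitly in $O(n\log^2n+T)$ operations in total. The same holds if all updates are increases.

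\smallskip
\nn(iv) \emph{One pass.} If the coefficients are read once, row by row, the minimum of $U$ is computed with $O(\sqrt n)$ words of memory in $O(n\log n)$ operations.
\end{thm}

\begin{proof}
A dyadic square $Q$ of side $s$ is glued from its four quarters in $O(s\log2s)$ operations. So the pyramid costs
\[
\sum_{s=1,2,4,\ldots}\frac n{s^2}\,O(s\log2s)=O(n),
\]
and its top is $\min U$.

The complement $Q^c$ is the union of the three siblings of $Q$ and the complement of their parent. Its summary is glued from theirs, again in $O(s\log2s)$ operations. Descending the pyramid, we reach the summary of $X=S\setminus\{i\}$ for each pixel $i$. By Theorem~\ref{t:sem},
\begin{equation}\label{e:marg}
\min_{x_i=0}U=\kappa_X+r_X,\qquad \min_{x_i=1}U=\kappa_X+\deg i-w_i .
\end{equation}
So the least minimizer has $x_i=1$ exactly when $\deg i-w_i<r_X$. The whole descent costs $O(n)$.

(i) An update recomputes the squares meeting $D$, from the bottom up. A query computes the complements of these squares, from the top down. A connected set of $\ell'$ pixels meets $O(\ell'/s+1)$ squares of side $s$. The cost is therefore
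\[
\sum_sO\Big(\frac\ell s+\min\Big\{c,\frac n{s^2}\Big\}\Big)\,s\log2s=O\big(\ell\log^2n+\sqrt{cn}\,\log n\big).
\]
A similar count is used for reachability in grids in \cite{BKN}.

(ii) Partition the rectangle into maximal dyadic squares. There are $O(k/s)$ of each side $s\le k$, so their total boundary size is $O(k\log k)$. Apply both parts of Theorem~\ref{t:glue}.

(iii) Store the diagrams of all $Q$ and all $Q^c$, each with a fixed first port. The diagram produced by gluing does not depend on the numbers $\kappa$, so we omit them. After an update at $i$, replace the diagram of $\{i\}$. Then recompute a diagram only when one of the diagrams from which it is glued has changed. Treat the squares first, from the bottom up, and the complements next, from the top down. In this order every diagram is computed from correct inputs.

Let $X$ be a square of side $s$ or its complement. The integer $r_X$ lies between $0$ and $O(s)$ and moves in one direction. By Corollary~\ref{c:mono}(ii) and Proposition~\ref{p:diag}(i), the diagram of $X$ changes only when $r_X$ does. So it changes $O(s)$ times during the whole sequence. Each change causes at most four gluings of size $O(s)$. The total cost is
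\[
O(T)+\sum_s\frac n{s^2}\,O(s)\,O(s\log2s)=O(T+n\log^2n).
\]
By (\ref{e:marg}), the label of a pixel needs revision only when its weight or the diagram of its complement changes. An update at $i$ does not affect the summary of $S\setminus\{i\}$, so (\ref{e:marg}) also gives the change of $\min U$ in constant time.

(iv) Keep the summary of the rows already processed and the coefficients of the next two rows. Glue this summary with the $N$ pixels of the next row. Each of the $N$ gluings has $k=O(N)$.
\end{proof}

\begin{cor}\label{c:gray}
Consider a square image with four neighbours, under the assumptions of Section~\ref{s:models}.

\nn(i) For $U_1$, the preprocessing bound and parts (i) and (iv) of Theorem~\ref{t:appl} hold with an extra factor $L$.

\nn(ii) For $U_2$, and for every energy (\ref{e:E}), they hold with an extra factor $(\log2L)^{O(1)}$.
\end{cor}

\begin{proof}
For $U_1$, treat each layer separately. For (\ref{e:E}), treat the binary energy of Theorem~\ref{t:two}. Its coefficients at a pixel, and the pixel's share of the constant term, depend only on the terms of $E$ within distance $R+2$. So an edit of $D$ changes them on $O(\ell R^2)$ pixels, which form at most $c$ connected sets. In one pass it is enough to keep $O(R)$ rows.
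\end{proof}

\begin{rem}
The restriction to four neighbours cannot be dropped. With eight neighbours, capacities $0$ or $1$ and $h\equiv0$, the response of a square to frontier conditions on one side can contain $\Omega(n)$ bits.

To see this, let $(u,v)$ be the pixel in column $u$ at height $v$, where $0\le u,v<N$. For $0\le i,j<N/2$, lead a directed path from the frontier up through the pixels $(2i+v,v)$. Lead another down through the pixels $(2j+1-v,v)$ to the frontier. All these paths are disjoint. For each $i<j$, either insert or omit the arc from $(i+j,j-i)$ to $(i+j+1,j-i)$, which joins the $i$-th upward path to the $j$-th downward path.

On the frontier, give label $1$ to the $i$-th entrance and to all exits except the $j$-th, and label $0$ to the rest. The optimal energy (\ref{e:U}) is $1$ if the arc for $i,j$ is present and $0$ otherwise. So every choice of arcs gives a different response. Any exact summary, and any deterministic one-pass algorithm for the minimum, needs $\Omega(n)$ bits.
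\end{rem}

\begin{rem}
The boundary size in Theorem~\ref{t:glue} counts capacities in unary, so the method is meant for small integer couplings. We do not claim that $O(\sqrt n\log n)$ is optimal for the edit of a single pixel.
\end{rem}

\end{document}
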